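# The Lipschitz Cost of Tracking Pairwise Interactions with the Continuity Equation of Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adu and Gharesifard studied how the continuity equation of a Transformer can track an ensemble of solutions of non-local continuity equations. We ask how large the time-integrated Lipschitz norm of the controlled field must be, for accuracy $\epsilon$, in the worst case over finite ensembles driven by a common control. The token dimension is fixed, while the weights, the number of switches and the feed-forward map are unrestricted. On the sphere $\mathcal S^{d-1}$ with $d\ge9$, two softmax heads need a cost of order $1/\epsilon$ to track unnormalized self-attention. The same holds for any number $H$ of heads if $d$ is large in terms of $H$. On the unit ball with $d\ge2$ we find an exact threshold: a smooth pairwise interaction has at most polylogarithmic cost if its kernel is a polynomial of degree at most $H^2+2H$ in the second token, and has cost of order $1/\epsilon$ otherwise. The upper bounds let the feed-forward map read the token itself.

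## I. INTRODUCTION

In [1], Adu and Gharesifard treat the parameters of the continuous-time Transformer of [2] as the inputs of the system

$$\partial_t\mu_{it}+\nabla\cdot(F_t[\mu_{it}]\mu_{it})=0,\qquad i\in[n]:=\{1,\dots,n\},\tag{1}$$

on the unit sphere $\mathcal S^{d-1}$, where at each time

$$F[\mu](x)=\mathbf P_x\Big(W\sigma\Big(\sum_{h=1}^2V_h\,a_\mu(M_h^\top Q_hx)+b\Big)\Big).\tag{2}$$

Here:

1. $\mathbf P_xy=y-\langle x,y\rangle x$ models layer normalization, and $\sigma$ is the ReLU.
2. A softmax head with query $z$ returns
$$a_\mu(z):=\frac{\int e^{\langle z,y\rangle}y\,d\mu(y)}{\int e^{\langle z,y\rangle}d\mu(y)}=\nabla_z\log\int e^{\langle z,y\rangle}d\mu(y).$$
3. The inputs $W,V_h,Q_h,M_h,b$ are shared by the $n$ measures.

Theorem 3.2 of [1] states that, on a suitable time interval, piecewise constant inputs make (1) follow $n$ given solutions of continuity equations with Lipschitz non-local velocities. It gives no bound on the inputs. A natural improvement would bound the Lipschitz norm of $F_t$ independently of $n$ and of the accuracy, at least for smooth targets. Such a bound would carry the approximation over from the $n$ measures to their neighbours. For neural ODEs it is available, because rapid switching reproduces averages of neurons [3], and a smooth field is an average of bounded neurons [4].

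The first target on which to test this improvement is the unnormalized self-attention equation, which is equation (3) of [1]:

$$\partial_t\nu_t+\nabla\cdot\Big(\mathbf P_x\Big(\int e^{\beta\langle x,y\rangle}y\,d\nu_t(y)\Big)\nu_t\Big)=0,\qquad\beta>0.\tag{3}$$

More generally, we consider the following.

*Problem 1.1:* Given a smooth kernel $K:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, let

$$\chi[\nu](x):=\mathbf P_x\int K(x,y)\,d\nu(y).\tag{4}$$

How large must the Lipschitz norm of a Transformer with $H$ heads be if it is to track, within $\epsilon$, an arbitrary finite ensemble of solutions of the continuity equation with velocity $\chi$?

We show that the improvement is impossible for (3) when $d\ge9$: the norm must grow at least like $1/\epsilon$. This order is optimal once the feed-forward map may also read $x$. The obstruction is algebraic. Sums of functions of $H$ softmax heads approximate every moment of $\mu$ of degree less than $(H+1)^2$, and on the ball they approximate no polynomial moment of higher degree. The remaining interactions have to be produced by Lie brackets.

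Earlier positive results measure other quantities. The interpolation theorems of [5] concern the final time. The universal approximation theorems of [6], [7], the second of which has Lipschitz control, allow the tokens to be lifted to a higher dimension and do not constrain the intermediate layers. In [8] a whole Transformer serves as the velocity field of a mean-field equation. On the negative side, bounds such as those of [9]–[13] treat one attention layer with restricted precision or post-processing. Here the post-processing is arbitrary, and any number of layers may be concatenated in time. We know of no earlier lower bound for Problem 1.1, nor of an earlier appearance of the threshold $H^2+2H$ for attention.

Several of our tools have known origins. Excluding sums of superpositions by an annihilating differential operator is classical for ridge functions [14]. The price $1/\epsilon$ of following a bracket direction is familiar in nonholonomic motion planning [15], and we compute brackets of non-local fields through the Banach space lift used in [16]. The determinant in Proposition 4.2 is a form of the Wronski map of [17]. The divisibility argument in Lemma 4.4 is modelled on [18].

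Section II fixes the setting, Section III states the results, and Section IV proves them. No result of [1] is used.

## II. PRELIMINARIES ON CONTROLS AND THEIR COST

Let $d\ge2$, and let $X$ be $\mathcal S^{d-1}$ or the closed unit ball $\mathcal B^d$. We write $\mathcal P(X)$ for the probability measures on $X$, $\mathcal P_{ac}(X)$ for the dense subset of absolutely continuous ones, and $\mathcal W_1$ for the Wasserstein distance.

*Definition 2.1:* An *$H$-head field* is a map

$$F[\mu](x)=\mathbf P_x\,G\big(x,a_\mu(q_1(x)),\dots,a_\mu(q_H(x))\big),$$

with $G,q_1,\dots,q_H$ continuous, for which

$$\|F\|:=\sup|F|+\sup\frac{|F[\mu](x)-F[\mu'](x')|}{|x-x'|+\mathcal W_1(\mu,\mu')}<\infty .$$

A *control* on $[0,t_f]$ is a piecewise constant family $F_t$ of $H$-head fields with finitely many pieces. Its *cost* is $\int_0^{t_f}\|F_t\|\,dt$.

For $H=2$ this class contains (2). It also allows query biases and feed-forward networks of any size. The norm $\|F\|$ collects the three constants of [1, Assumption 2.1]. As in (1), the control does not depend on $i$, so offsets chosen separately for each measure are excluded. Running a control faster, with proportionally larger fields, leaves its cost unchanged.

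All these fields, and (4), are tangent to the unit sphere and so preserve $X$. We use the standard theory of Lipschitz non-local velocities [19]. Solutions exist and are unique in both time directions, and they are push-forwards along characteristics. The time-$t$ solution map of a field $F$ is $e^{C\|F\||t|}$-Lipschitz for $\mathcal W_1$.

Fix $K$ and $t_f>0$. Given $\nu_{10},\dots,\nu_{n0}\in\mathcal P_{ac}(X)$, let $\nu_{it}$ solve the continuity equation with velocity (4). A control *$\epsilon$-tracks* this ensemble if the solutions of (1) with $\mu_{i0}=\nu_{i0}$ satisfy

$$\mathcal W_1(\mu_{it},\nu_{it})\le\epsilon\qquad\text{for all }i\in[n],\ t\in[0,t_f].$$

Let $\Lambda_H(\epsilon)$ be the supremum, over all $n$ and all ensembles, of the infimum of the costs of $\epsilon$-tracking controls with $H$ heads.

Below, $\epsilon$ is sufficiently small. The positive constants $c_0$ and $C$ may depend on $X,H,K,t_f$, but not on $\epsilon$.

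## III. MAIN RESULTS

We begin with the sphere.

**Theorem 3.1:** For every $H\ge1$ there is an integer $N_H$, with $N_2=9$, such that the following holds. If $X=\mathcal S^{d-1}$, $d\ge N_H$, and the target is (3), then

$$c_0/\epsilon\le\Lambda_H(\epsilon)\le C/\epsilon.\tag{5}$$

For $H=2$ and $d\ge9$, the bounds (5) also hold for $K(x,y)=y_1\cdots y_9\,e_1$.

Interactions of low degree are much cheaper, and on the ball they are the only cheap ones.

**Theorem 3.2:** Let $d\ge2$, $H\ge1$, and let $K$ be smooth.

1. Let $X$ be the sphere or the ball. If, for every $x\in X$, the map $K(x,\cdot)$ agrees on $X$ with a polynomial of degree at most $H^2+2H$, then $\Lambda_H(\epsilon)\le C(\log(1/\epsilon))^C$.
2. If $X=\mathcal B^d$ and this condition fails, then (5) holds.

Thus, for two heads on a sphere with $d\ge9$, the degree $8$ in part 1 cannot be increased. The obstruction also limits the approximation of velocities, at any cost.

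**Corollary 3.1:** In the cases of Theorem 3.1 and Theorem 3.2(2), every finite sum $F$ of $H$-head fields satisfies

$$\sup_{\mu\in\mathcal P_{ac}(X)}\|F[\mu]-\chi[\mu]\|_{L^1(X)}\ge c_0 .$$

The lower bounds in (5) hold for every $t_f>0$ and use ensembles of size polynomial in $1/\epsilon$. They apply in particular to (2). There, if $Q_h$ and $M_h$ stay in a fixed bounded set, they force $\int|W|(|V_1|+|V_2|+|b|)\,dt$ to be at least of order $1/\epsilon$.

The upper bound in (5) holds for (2) with a term $Ux$ added inside $\sigma$ (Remark 4.1). We do not prove it without that term. We also leave open the spheres with $d<N_H$, and we give no estimate of $N_H$ for $H\ge3$.

## IV. PROOFS OF MAIN RESULTS

The lower bounds come from signed mixtures of measures that no $H$ heads can detect. We show in Section IV-A that such a mixture forces a large cost, and we construct the mixtures in Section IV-B. Section IV-C constructs controls and concludes. Throughout, $k:=H+1$.

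### A. From annihilators to lower bounds

Let $Y\subset\mathbb R^m$ be finite. An *annihilator on $Y$* is a finite signed measure $\Pi$, carried by a compact set of probability measures with support exactly $Y$, such that

$$\int f\big(a_\mu(z_1),\dots,a_\mu(z_H)\big)\,d\Pi(\mu)=0\tag{6}$$

for all $z_1,\dots,z_H\in\mathbb R^m$ and all continuous $f$. Its *barycenter* is the signed measure $\int\mu\,d\Pi(\mu)$ on $Y$.

If $\mu'$ is the image of $\mu$ under $y\mapsto Ay+b$, then $a_{\mu'}(z)=Aa_\mu(A^\top z)+b$. Also $a_{\mu*\lambda}=a_\mu+a_\lambda$. Hence affine maps, and convolution with a fixed finitely supported probability measure, turn annihilators into annihilators.

**Proposition 4.1:** Suppose that $\Pi$ is an annihilator on $Y\subset X$, and that $v:=\int\chi[\mu](x)\,d\Pi(\mu)\ne0$ for some $x\in Y$. Then $\Lambda_H(\epsilon)\ge c_0/\epsilon$.

*Proof:* Choose a smooth $\varphi$ with $\nabla\varphi(x)=v$ and $\nabla\varphi=0$ on $Y\setminus\{x\}$. Put $J_F(\mu):=\int\langle\nabla\varphi,F[\mu]\rangle\,d\mu$, so that

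$$|J_F(\mu)-J_F(\mu')|\le C\|F\|\,\mathcal W_1(\mu,\mu').\tag{7}$$

For $\eta\in\operatorname{supp}\Pi$ we have $J_F(\eta)=\eta(\{x\})\langle v,F[\eta](x)\rangle$. Set $d\Pi'(\eta):=d\Pi(\eta)/\eta(\{x\})$. By (6), every $H$-head field $F$ satisfies

$$\int J_F\,d\Pi'=0,\qquad\text{whereas}\qquad\int J_\chi\,d\Pi'=|v|^2.\tag{8}$$

Let $\tau=B\epsilon$, with $B\ge1$ to be chosen, and let $t_l=l\tau$ for $0\le l<\lfloor t_f/\tau\rfloor$. The solution maps of $\chi$ are homeomorphisms of $\mathcal P(X)$. We can therefore choose a finite ensemble in $\mathcal P_{ac}(X)$ such that, for each $l$ and each $\eta\in\operatorname{supp}\Pi$, some member satisfies $\mathcal W_1(\nu_{it_l},\eta)\le\epsilon$. It takes $O(\epsilon^{-|Y|})$ members.

Consider an $\epsilon$-tracking control, and let $\ell_l$ be its cost on $[t_l,t_l+\tau]$. Fix $l,\eta$ and the corresponding $i$. On this interval, both $\mu_{it}$ and $\nu_{it}$ stay within $C\tau$ of $\eta$. The increments of $\int\varphi\,d\mu_{it}$ and $\int\varphi\,d\nu_{it}$ over the interval differ by at most $C\epsilon$. The two continuity equations and (7) give

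$$\Big|\int_{t_l}^{t_l+\tau}J_{F_t}(\eta)\,dt-\tau J_\chi(\eta)\Big|\le C\epsilon+C\tau(\ell_l+\tau),$$

with $C$ independent of $B$. Integrating against $\Pi'$ and using (8), we obtain

$$|v|^2\le C(1/B+\ell_l+\tau).$$

Fix $B$ large. For small $\epsilon$, each $\ell_l$ is then bounded below by a positive constant. Summing over $l$ proves the claim. ∎

### B. Constructing annihilators

For $c\in(0,\infty)^Y$, put $Z_c(z):=\sum_yc_ye^{\langle z,y\rangle}$ and $\mu_c:=\sum_yc_y\delta_y/Z_c(0)$. Let $\mathcal E$ be the span of the functions $z\mapsto e^{\langle z,y\rangle}$, $y\in Y$. For $S\subset[k]$, let $z^S$ be the $k$-tuple with entry $z$ on $S$ and $0$ elsewhere.

**Lemma 4.1:** Let $O\subset(0,\infty)^Y$ be nonempty and open, and let $\rho$ be a signed measure on $Y$. Suppose that $\Gamma_c(z^1,\dots,z^k)$ is smooth on $O\times(\mathbb R^m)^k$ and has the following properties.

(a) For $a\ne b$, the matrix $\nabla_{z^a}\nabla_{z^b}\Gamma_c$ vanishes where $z^a=z^b$.

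(b) For each partition of $[k]$ into $j$ blocks, setting the variables of the $a$-th block equal to $w^a$ gives a function in $\mathcal E^{\otimes j}/\prod_{a=1}^jZ_c(w^a)$.

(c) For some continuous, nowhere zero function $\kappa$,

$$\frac{Z_c(z)}{Z_c(0)}\sum_{S\subset[k]}(-1)^{k-|S|}\Gamma_c(z^S)=\kappa(c)\int e^{\langle z,y\rangle}d\rho(y).$$

Then there is an annihilator on $Y$ with barycenter $\rho$.

*Proof:* The three properties survive symmetrization, so we assume that $\Gamma_c$ is symmetric. Write $(w)_n$ for $n$ copies of $w$. By (b), for $1\le j\le k$ there are smooth symmetric coefficients $r_{y_1\dots y_j}(c)$ with

$$\sum_{\substack{n_1+\dots+n_j=k\\n_a\ge1}}\frac{\Gamma_c((w^1)_{n_1},\dots,(w^j)_{n_j})}{n_1!\cdots n_j!}=\sum_{y_1,\dots,y_j}r_{y_1\dots y_j}(c)\prod_{a=1}^j\frac{e^{\langle w^a,y_a\rangle}}{Z_c(w^a)}.\tag{9}$$

Define a differential operator on $O$ by

$$L:=\sum_{j=1}^k\frac1{j!}\sum_{y_1,\dots,y_j}r_{y_1\dots y_j}(c)\,\partial_{c_{y_1}}\cdots\partial_{c_{y_j}}.$$

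We claim that, for all points $w^1,\dots,w^s$ and all smooth $\Phi$,

$$L\big[\Phi(\log Z_c(w^1),\dots,\log Z_c(w^s))\big]=\frac1{k!}\sum_{i_1,\dots,i_k}\Gamma_c(w^{i_1},\dots,w^{i_k})\,\partial_{i_1}\cdots\partial_{i_k}\Phi.\tag{10}$$

Fix a point $\bar c$, and center the arguments of $\Phi$ as $v_i=\log Z_c(w^i)-\log Z_{\bar c}(w^i)$. At $\bar c$, both sides of (10) depend only on the Taylor polynomial of $\Phi$ of order $k$. It thus suffices to take $\Phi=\prod_{a=1}^j(e^{v_{i_a}}-1)$ with $0\le j\le k$.

For $j=0$ both sides vanish. For $j\ge1$, each factor is affine in $c$ and vanishes at $\bar c$. So the left side of (10) is the right side of (9) at $(w^{i_1},\dots,w^{i_j})$. Expanding the exponentials shows that the right side of (10) is the left side of (9) at the same point. This proves (10).

The components of $a_{\mu_c}(z)$ are limits of difference quotients of $\log Z_c(z)$, together with all their derivatives in $c$. Pass to the limit in (10). For smooth $f$, it follows that $L[f(a_{\mu_c}(z_1),\dots,a_{\mu_c}(z_H))]$ is a linear combination of the entries of $\nabla_{z^1}\cdots\nabla_{z^k}\Gamma_c$ at tuples drawn from $\{z_1,\dots,z_H\}$. Each such tuple repeats a point, because $k>H$. By (a), the expression is zero.

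On the other hand, (10) and (c) give

$$L[Z_c(z)/Z_c(0)]=\frac{\kappa(c)}{k!}\int e^{\langle z,y\rangle}d\rho(y).$$

Choose $\psi\in C_c^\infty(O)$ with $\int\psi\kappa\,dc=k!$. Let $\Pi$ be the image of $(L^*\psi)\,dc$ under $c\mapsto\mu_c$, where $L^*$ is the formal adjoint. Integration by parts gives (6) for smooth $f$, and hence for continuous $f$. It also shows that the barycenter has the same Laplace transform as $\rho$. ∎

We first apply the lemma on a line.

**Proposition 4.2:** Let $N=k^2$. There is an annihilator on $\{0,\dots,N\}$ with barycenter $\sum_j(-1)^j\binom Nj\delta_j$.

*Proof:* Put $\tau=e^z$, so that $\mathcal E$ consists of the polynomials of degree at most $N$ in $\tau$. Let

$$p(s)=(1,s,\dots,s^{k-1})^\top,\qquad T(\tau)=\int_0^\tau p(s)p(s)^\top ds .$$

For a $k\times k$ matrix $A$, expansion in minors gives

$$\det(A+T(\tau))=\sum_{|I|=|J|}(-1)^{\Sigma I+\Sigma J}\,h_{I,J}\,\det A_{I,J}\;\tau^{N-w(I,J)}.\tag{11}$$

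Here $I,J\subset[k]$, the number $h_{I,J}>0$ is the complementary minor of the Hilbert matrix $T(1)$, and

$$w(I,J)=\sum_{a\in I}(a-\tfrac12)+\sum_{b\in J}(b-\tfrac12).$$

The leading coefficient is $h:=\det T(1)$. We show that the multiples of the polynomials (11) contain an open set of polynomials with positive coefficients.

For $A_{ab}=(-1)^{a+b}/(a+b-1)$, every term of (11) has a positive coefficient. On pairs of size $r$, the weight $w$ takes all integer values from $r^2$ to $r(2k-r)$, and these ranges cover $\{0,\dots,N\}$. So all $N+1$ coefficients are positive for $A$ near this matrix.

Next let $\Psi:\mathbb C^{k\times k}\to\mathbb C^N$ send $A$ to the $N$ lower coefficients of (11). Give the columns $e_a$ and $A_b$ of $[\,\mathrm{Id}\ A\,]$ the weights $\frac12-a$ and $b-\frac12$. The nonzero minors $\det A_{I,J}$ correspond to the bases $\{e_a:a\notin I\}\cup\{A_b:b\in J\}$, of total weight $w(I,J)-k^2/2$. Since the column weights are distinct, the exchange property shows that the basis of largest weight is unique. If $A\ne0$, this basis has $w\ge1$, and its term in (11) cannot cancel. Thus $\Psi^{-1}(0)=\{0\}$.

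A polynomial map $\mathbb C^N\to\mathbb C^N$ with a one-point fiber is dominant, so the Jacobian determinant of $\Psi$ is not identically zero. By the inverse function theorem, there is a nonempty open set $O$ of positive vectors $c$ on which

$$Z_c(z)=\lambda\det(A+T(\tau)),$$

with $\lambda>0$ and a real matrix $A$ depending smoothly on $c$.

Put $U(\tau)=(A+T(\tau))^{-1}$ for $\tau>0$. Let $D$ be the mixed discriminant, that is, the symmetric $k$-linear form with $D(U,\dots,U)=\det U$. Define

$$\Gamma_c(z^1,\dots,z^k):=D\big(U(e^{z^1}),\dots,U(e^{z^k})\big).$$

By Laplace expansion, $D((U_1)_{n_1},\dots,(U_j)_{n_j})$ is a linear combination of products containing one $n_a\times n_a$ minor of each $U_a$. Every minor of $U$ is, up to sign, a minor of $A+T$ divided by $\det(A+T)$. This gives (b). The derivative $U'=-Upp^\top U$ has rank one, so its $2\times2$ minors vanish. This gives (a). Finally, by multilinearity, the sum in (c) equals

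$$\det(U(\tau)-U(1))=\frac{\lambda^2\det(T(1)-T(\tau))}{Z_c(z)Z_c(0)}=\frac{\lambda^2h\,(1-\tau)^N}{Z_c(z)Z_c(0)}.$$

The last step translates the interval in $\int_\tau^1pp^\top ds$, which changes $p$ by a unipotent matrix. Lemma 4.1 now applies. ∎

A sphere contains no segment, but it contains the vertices of boxes. To construct $\Gamma_c$ on a cube, we prescribe it along the diagonals and then glue.

**Lemma 4.2:** Let $I_1,\dots,I_s$ be ideals of a commutative Noetherian ring $R$, and let $r\ge1$. There is $r'\ge r$ such that, whenever $f_i-f_l\in(I_i+I_l)^{r'}$ for all $i,l$, some $f\in R$ satisfies $f-f_i\in I_i^r$ for all $i$.

*Proof:* We use induction on $s$, the case $s=1$ being trivial. By the Artin–Rees lemma, any two ideals $I,J$ of a Noetherian ring satisfy $I^q\cap J\subset I^rJ$ for large $q$. Applying this repeatedly in $R/I_s^r$ gives $q\ge r$ with

$$\bigcap_{i<s}(I_i^q+I_s^r)\subset\prod_{i<s}I_i^r+I_s^r .$$

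For large $r'\ge q+r$, the induction hypothesis gives $f'$ with $f'-f_i\in I_i^q$ for $i<s$. Then $f'-f_s$ belongs to the left side. Write it as $g+g'$ with $g\in\prod_{i<s}I_i^r$ and $g'\in I_s^r$, and take $f=f'-g$. ∎

**Proposition 4.3:** For some $N=N_H\ge2$ there is an annihilator on $\{0,1\}^N$ with barycenter $\sum_y(-1)^{y_1+\dots+y_N}\delta_y$. One can take $N_2=9$.

*Proof:* Now $\mathcal E$ consists of the multi-affine polynomials in $e^{z_1},\dots,e^{z_N}$. Put

$$\Omega(z,z'):=\prod_{i=1}^N(e^{z_i}-e^{z_i'}),\qquad B_c(z,z'):=\frac{\Omega(z,z')}{Z_c(z)Z_c(z')}.$$

By Lemma 4.1, it suffices to find $\Gamma_c$ satisfying (a) and (b) for which the sum in (c) is a nonzero constant times $B_c(z,0)$.

*Step 1: Functions encoded by polynomials.* Let $R$ be the real polynomial ring in variables $u_g$, indexed by the permutations $g$ of $[k]$, subject to $u_{g\circ(12)}=-u_g$. Given $g_1,\dots,g_N$, form the points $w^a=(z_i^{g_i(a)})_{i\in[N]}$ and the function

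$$\frac{\Omega(w^1,w^2)\prod_{a\ge3}Z_c(w^a)}{\prod_{a=1}^kZ_c(z^a)}.$$

Its numerator lies in $\mathcal E^{\otimes k}$, and it changes sign when one $g_i$ is replaced by $g_i\circ(12)$. Assign to the monomial $u_{g_1}\cdots u_{g_N}$ the average of this function over all orderings of $g_1,\dots,g_N$. This defines a linear map $P\mapsto\Gamma[P]$ on the forms of degree $N$ in $R$. In particular, $\Gamma[u_{\rm id}^N]=B_c(z^1,z^2)$.

For $\{1,2\}\subset A\subset[k]$, let $R_A$ be the subring generated by those $u_g$ for which $g$ fixes every point outside $A$. For distinct $a,b\in A$, let $I_{ab}\subset R_A$ be the ideal generated by the corresponding differences $u_g-u_{(ab)\circ g}$. These rings and ideals increase with $A$. We need two facts.

- If $P\in R_A$, the factors $Z_c(z^a)$ with $a\notin A$ cancel. So $\Gamma[P]$ depends only on $(z^a)_{a\in A}$, and it lies in $\mathcal E^{\otimes A}/\prod_{a\in A}Z_c(z^a)$.
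- If $P\in I_{ab}^r$, then $\Gamma[P]$ vanishes to order at least $r$ on $\{z^a=z^b\}$. Indeed, a factor $u_g-u_{(ab)\circ g}$ placed at coordinate $i$ makes the numerator antisymmetric in $z_i^a,z_i^b$. Hence $r$ such factors make it divisible by $r$ distinct differences $e^{z_i^a}-e^{z_i^b}$.

*Step 2: Gluing.* For a partition $\pi$ of $[k]$, let $A(\pi)$ be the set of minima of its blocks. Let $\pi_{ab}$ be obtained by merging the blocks of $a$ and $b$.

Set $r_k=3$. For $j=k,\dots,3$, let $r_{j-1}\ge r_j$ be an exponent $r'$ supplied by Lemma 4.2 for $r=r_j$, valid for the family $(I_{ab})$ in every $R_A$. These exponents do not depend on $N$. Choose $N\ge r_2$ with $N\equiv k\pmod2$.

Put $P^\pi=0$ if $1$ and $2$ lie in the same block. For the other partitions we construct forms $P^\pi\in R_{A(\pi)}$ of degree $N$ such that

$$P^\pi-P^{\pi_{ab}}\in I_{ab}^{\,r_{|\pi|}}\qquad\text{for distinct }a,b\in A(\pi).\tag{12}$$

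For two blocks, take $P^\pi=u_{\rm id}^N$ if $\pi=\{\{1\},\{2,\dots,k\}\}$, and $P^\pi=0$ otherwise. Then (12) holds because $u_{\rm id}\in I_{12}$.

Let $\pi$ have $j\ge3$ blocks, and assume that the construction is done for fewer blocks. Take different pairs $\{a,b\}$ and $\{a',b'\}$ in $A(\pi)$, and let $\pi'$ result from both mergers. Passing from $\pi_{ab}$ to $\pi'$ merges two blocks, with minima $a'',b''$ say. The transposition $(a''b'')$ belongs to the group generated by $(ab)$ and $(a'b')$. Telescoping gives $I_{a''b''}\subset I_{ab}+I_{a'b'}$.

By induction, $P^{\pi_{ab}}$ is therefore congruent to $P^{\pi'}$ modulo $(I_{ab}+I_{a'b'})^{r_{j-1}}$. If $\pi_{ab}$ joins $1$ and $2$, this is trivial, since both forms are zero. The same congruence holds for $P^{\pi_{a'b'}}$. Lemma 4.2 now gives a solution of (12). The ideals are homogeneous, so we may keep only its component of degree $N$.

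*Step 3: Verification.* Let $\Gamma_c=\Gamma[P^\pi]$ for the partition $\pi$ into singletons. By (12), it agrees along $\{z^a=z^b\}$, up to terms of order three, with a function independent of $z^{\max(a,b)}$. This gives (a).

Successive mergers show that, for every partition $\pi$, we have $\Gamma_c=\Gamma[P^\pi]$ wherever the variables within each block of $\pi$ coincide. This gives (b). It also shows that only $S=\{1\}$ and $S=\{2,\dots,k\}$ contribute to the sum in (c). That sum is

$$(-1)^{k-1}B_c(z,0)-B_c(0,z)=2(-1)^{k-1}B_c(z,0).$$

*Step 4: Two heads.* Let $k=3$ and $N=9$. Write $u_1,u_2,u_3$ for the variables of the permutations with values $(2,3,1)$, $(3,1,2)$, $(1,2,3)$. Let $E_1,E_2,E_3$ be their elementary symmetric polynomials. In place of Step 2, take

$$P=\tfrac12(u_1-u_2)(u_2-u_3)(u_3-u_1)(9E_3^2-E_2^3),\qquad\Gamma_c=\Gamma[P].$$

Exchanging $z^1$ and $z^2$ acts by $(u_1,u_2,u_3)\mapsto(-u_2,-u_1,-u_3)$, and cyclic permutations act cyclically. Both preserve $P$, so $\Gamma_c$ is symmetric.

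At $(u_1,u_2,u_3)=(1-s,-1-s,2s)$ we have

$$P=(1-9s^2)\big(36s^2(1-s^2)^2+(1+3s^2)^3\big)=1+36s^2+O(s^4),$$

and $\frac12(u_1^9-u_2^9)$ has the same expansion. By homogeneity, the difference of these two forms lies in the ideal $(E_1,u_3^3)$.

The map $\Gamma$ kills multiples of $E_1$. Indeed, this factor at coordinate $i$ makes the numerator alternating in $z_i^1,z_i^2,z_i^3$, while the span of $1$ and $e^{z_i}$ is only two-dimensional. Since $u_3\in I_{12}$, it follows that

$$\Gamma_c-\tfrac12\big(B_c(z^1,z^3)+B_c(z^2,z^3)\big)$$

vanishes to order three on $\{z^1=z^2\}$. Together with symmetry, this gives (a) and (b). The sum in (c) is $-3B_c(z,0)+3B_c(0,z)=-6B_c(z,0)$. ∎

### C. Using Transformers to track pairwise interactions

The controls below work for all initial measures at once. We first reduce their construction to one short step.

**Lemma 4.3:** Let $\tau\le\epsilon$ divide $t_f$. Suppose that a control of cost $\ell$ has the following property, uniformly in the initial measure $\mu$. Its characteristic map stays within $O(\epsilon)$ of the identity and ends at $\mathrm{id}+\tau\chi[\mu]+O(\epsilon\tau)$, in the supremum norm. Then $\Lambda_H(C\epsilon)\le t_f\ell/\tau$.

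*Proof:* Rescale the control to duration $\tau$ and repeat it $t_f/\tau$ times. The characteristic map of $\chi$ at time $\tau$ is $\mathrm{id}+\tau\chi[\mu]+O(\tau^2)$. Hence the $\mathcal W_1$ errors at the multiples of $\tau$ satisfy $\mathrm{err}_{j+1}\le e^{C\tau}\mathrm{err}_j+C\epsilon\tau$. This uses the stability of the target equation only. The errors are thus $O(\epsilon)$. Between these times, both solutions move by $O(\epsilon)$. ∎

**Proposition 4.4:** For every smooth $K$, on the sphere or the ball, $\Lambda_H(\epsilon)\le\Lambda_1(\epsilon)\le C/\epsilon$.

*Proof:* Fix a large integer $r$. Expand a smooth periodic extension of $K|_{X\times X}$ in a Fourier series. This gives $K(x,y)=\sum_lw_lf_l(y)\psi_l(x)$, where $0<w_l\le Cl^{-2}$, and the scalar functions $f_l$ and the vector functions $\psi_l$ are bounded in $C^r$. Since $\operatorname{tr}\mathbf P_y=d-|y|^2\ge1$,

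$$f_l(y)=\sum_{i=1}^d\Big\langle e_i,\frac{f_l(y)\,\mathbf P_ye_i}{d-|y|^2}\Big\rangle.$$

After reindexing, we have $\chi=\sum_lw_l\chi_l$, where

$$\chi_l[\mu](x)=\Big(\int\langle e_{i_l},\xi_l\rangle\,d\mu\Big)\,\eta_l(x).$$

Here $\xi_l$ and $\eta_l$ have the form $\mathbf P_xg(x)$, with $g$ bounded in $C^r$ near $X$. The bracket $[\xi_l,\eta_l]=D\eta_l\,\xi_l-D\xi_l\,\eta_l$ has the same form, with $r-1$ in place of $r$. This is because $[\mathbf P_xe_i,\mathbf P_xe_j]=x_ie_j-x_je_i$ is fixed by $\mathbf P_x$.

Put $m_l(\mu)=\langle e_{i_l},a_\mu(0)\rangle$, a coordinate of the mean, and consider the one-head fields

$$F_l=\xi_l,\qquad F_l'=m_l(\mu)\,\eta_l,\qquad F_l''=-m_l(\mu)\,[\xi_l,\eta_l].$$

For fixed $\mu$, lift a field $F$ to the vector field $\zeta\mapsto F[\zeta_\#\mu]\circ\zeta$ on the Banach space $C(X;\mathbb R^d)$. Near the $X$-valued maps, the lifts of these three fields have $C^2$ bounds independent of $\mu$ and $l$. Differentiating the mean gives

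$$[F_l,F_l']+F_l''=\chi_l$$

for the lifts. Consider the cycle that runs $F_l,F_l',-F_l,-F_l'$ for time $\delta$ each, and then $F_l''$ for time $\delta^2$. By Taylor's formula, it moves $\zeta$ by $\delta^2\chi_l[\zeta_\#\mu]\circ\zeta+O(\delta^3)$. Its cost and its intermediate displacements are $O(\delta)$.

Choose $\tau\in[\epsilon/2,\epsilon]$ dividing $t_f$. For each $l\le1/\epsilon$, perform $n_l=\lceil w_l/\epsilon\rceil$ cycles with $\delta^2=\tau w_l/n_l\le\epsilon^2$. There are $O(1/\epsilon)$ cycles, so their total cost is $O(1)$. The values of $\delta^2$ sum to $O(\tau)$. Hence $\zeta$ stays within $O(\epsilon)$ of the identity and ends at

$$\mathrm{id}+\tau\sum_{l\le1/\epsilon}w_l\chi_l[\mu]+O(\epsilon\tau)=\mathrm{id}+\tau\chi[\mu]+O(\epsilon\tau).$$

Lemma 4.3 completes the proof. ∎

*Remark 4.1:* For large $r$, the maps $G(x,a_\mu(0))$ used above are uniform limits of ReLU sums with bounded inner weights and bounded total outer weight [4]. Rapid switching among the summands reproduces each piece to any accuracy, and multiplies the bound on its cost by at most a constant. So the bound $C/\epsilon$ is attained by the fields $\mathbf P_xW\sigma(Ux+Va_\mu(0)+b)$.

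Moments of low degree need no brackets.

**Lemma 4.4:** Let $m<k^2$, and let $\alpha$ be holomorphic near $0$. The $m$-th derivative of $s\mapsto\exp\int_0^s\alpha$ at $0$ is a finite linear combination, with coefficients independent of $\alpha$, of Taylor coefficients at $0$ of products $\alpha(s_1)^{n_1}\cdots\alpha(s_H)^{n_H}$.

*Proof:* The case $m=0$ is trivial. Write $\alpha=\sum_l\alpha_ls^l$. The derivative is a combination of monomials $\alpha_{l_1}\cdots\alpha_{l_j}$ with $l_1+\dots+l_j=m-j$. Fix $j$, and let $\mathcal V$ be the span of these monomials. The Taylor coefficients of total degree $m-j$ of the products with $\sum_hn_h=j$ lie in $\mathcal V$. We show that they span it.

Otherwise a nonzero linear functional $\ell$ on $\mathcal V$ kills them. Then

$$\omega(s_1,\dots,s_j):=\sum_{l_1+\dots+l_j=m-j}\ell(\alpha_{l_1}\cdots\alpha_{l_j})\,s_1^{l_1}\cdots s_j^{l_j}$$

is a nonzero symmetric form that vanishes whenever its arguments take at most $H$ distinct values. Choose a point where $\omega\ne0$ with the least possible number $p$ of distinct coordinates. Then $k\le p\le j$. Grouping its equal coordinates gives a nonzero form $\tilde\omega(u_1,\dots,u_p)$, which vanishes on each hyperplane $u_a=u_b$.

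On that hyperplane, the partial derivatives of $\omega$ in the variables of the two groups are all equal, by symmetry. Their sum is a derivative along the hyperplane, so it is zero. Each of them therefore vanishes, and $(u_a-u_b)^2$ divides $\tilde\omega$. Hence $m-j\ge p(p-1)$, which gives $m\ge p^2\ge k^2$, a contradiction. ∎

We can now prove the main results.

*Proof of Theorem 3.1:* The upper bound is Proposition 4.4. Let $N=N_H$. Choose $x\in\mathcal S^{d-1}$ with no zero coordinate and with $|x_1|\ne|x_2|$. The affine map

$$y\mapsto\big((1-2y_1)x_1,\dots,(1-2y_N)x_N,x_{N+1},\dots,x_d\big)$$

sends $\{0,1\}^N$ into the sphere and sends $0$ to $x$. It turns the annihilator of Proposition 4.3 into one whose barycenter $\rho$ has Laplace transform

$$\Theta(z)=\prod_{i\le N}2\sinh(z_ix_i)\prod_{i>N}e^{z_ix_i}.$$

For (3) we have $\int K(x,y)\,d\rho(y)=\nabla\Theta(\beta x)$. For $i=1,2$, the $i$-th coordinate of this vector is $\Theta(\beta x)\,x_i\coth(\beta x_i^2)$. The vector is thus not parallel to $x$, and $\mathbf P_x$ does not kill it.

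For $N=9$ and $K=y_1\cdots y_9e_1$, the integral is $2^9x_1\cdots x_9e_1$, which again is not parallel to $x$. Proposition 4.1 gives the lower bound in both cases. ∎

*Proof of Theorem 3.2:* For part 1, recall that powers of linear forms span the polynomials. So on $X\times X$ the kernel is a finite sum of terms $\psi(x)\langle e,y\rangle^m$, with $\psi$ smooth, $|e|=1$ and $m<k^2$. Put $\alpha(s)=\langle e,a_\mu(se)\rangle$, so that

$$\exp\int_0^s\alpha=\int\exp(s\langle e,y\rangle)\,d\mu(y).$$

For complex $|s|\le1$, the right side has real part at least $\exp(-1)\cos1$. Thus $\alpha$ is holomorphic and bounded on the unit disc, uniformly in $\mu$. By Lemma 4.4, the moment $\int\langle e,y\rangle^md\mu$ is a fixed combination of derivatives $\partial^\gamma f(0)$ of functions $f(s)=\prod_h\alpha(s_h)^{n_h}$.

Replace $\partial^\gamma f(0)$ by the same derivative of the tensor Chebyshev interpolant of $f$ of degree $p\ge|\gamma|$ on $[-\frac12,\frac12]^H$. The result is a combination of values of $f$ at real points. Its total absolute weight is at most $Cp^C$, by the logarithmic bound on the Lebesgue constant and Markov's inequality. The rule is exact on the Taylor polynomial of $f$ of total degree $p$, which differs from $f$ by $O(2^{-p})$ on the cube. So its error is at most $Cp^C2^{-p}$.

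Each real value of $f$ is a polynomial in $H$ heads with bounded constant queries. Taking $p$ of order $\log(1/\epsilon)$, we obtain $H$-head fields $F_j$ and numbers $\lambda_j\ge0$ with

$$\|F_j\|\le C,\qquad\sup\Big|\chi-\sum_j\lambda_jF_j\Big|\le\epsilon,\qquad S:=\sum_j\lambda_j\le C(\log(1/\epsilon))^C.$$

Run each $F_j$ for time $\tau\lambda_j$. The cost and the displacements are $O(\tau S)$, and the final characteristic map is $\mathrm{id}+\tau\chi[\mu]+O(\epsilon\tau+\tau^2S^2)$. For sufficiently small $\tau$, Lemma 4.3 gives $\Lambda_H(C\epsilon)\le CS$. This proves part 1.

For part 2, the upper bound is again Proposition 4.4. Let $N=k^2$. Some $N$-th directional derivative of $K$ in its second argument is nonzero at a pair $(x,y_0)\in\mathcal B^d\times\mathcal B^d$. By continuity, we may take both points in the open ball. Put

$$\Delta(y):=\sum_{j=0}^N(-1)^j\binom NjK(x,y+jh).$$

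For a small vector $h$ in that direction, $\Delta(y_0)\ne0$, and all the points $x+jh$ and $y_0+jh$ lie in the ball.

Map the annihilator of Proposition 4.2 by $j\mapsto jh$, and convolve with $(1-\theta)\delta_{y_0}+\theta\delta_x$, where $0<\theta<1$. The result is an annihilator $\Pi$ on a subset of the ball containing $x$, and

$$\int\chi[\mu](x)\,d\Pi(\mu)=\mathbf P_x\big((1-\theta)\Delta(y_0)+\theta\Delta(x)\big).$$

Since $|x|<1$, the map $\mathbf P_x$ is invertible, so this vector is nonzero for small $\theta$. Proposition 4.1 applies. ∎

*Proof of Corollary 3.1:* Let $\Pi$ be the annihilator used above. By (6),

$$\int(\chi-F)[\mu](x)\,d\Pi(\mu)=\int\chi[\mu](x)\,d\Pi(\mu)\qquad\text{for every }x\in X.$$

The right side is a fixed continuous function of $x$ that is not identically zero. Taking $L^1$ norms and dividing by the total variation of $\Pi$ gives the bound over $\mathcal P(X)$. By continuity and density, it holds over $\mathcal P_{ac}(X)$. ∎
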